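\documentclass{siamart190516}
\usepackage{amsmath,amssymb,mathrsfs,stmaryrd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bbf}{\boldsymbol{f}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\cu}{\operatorname{\mathbf{curl}}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname{argmin}}
\newsiamremark{remark}{Remark}

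\title{Error estimates without second-order conditions for post-processed solutions of a bilinear optimal control problem of Maxwell's equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of time-harmonic Maxwell's equations in a conducting medium by finitely many box-constrained coefficients. Existing error estimates require a second-order sufficient condition. We remove this requirement by a post-processing step, whose input is the discrete reduced cost on one mesh and a crude bound for its error. On sufficiently fine meshes, the Hausdorff distance between the output and the set of all globally optimal controls is of order $h^{2s}$ whenever the states and adjoint states near that set can be approximated with order $h^s$. For piecewise smooth data it is also bounded by the square of a residual estimator, maximized over nearby controls. The optimal controls may be degenerate, nonunique, or nonisolated. Without post-processing the order can drop from $2$ to $2/(2m-1)$, for any $m$, even for smooth data. The key is a general theorem: one fixed rule recovers the minimizers of every real analytic function on a box with an error that is asymptotically linear in the perturbation. The constants depend on the problem, and we do not claim that the rule is efficient.
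\end{abstract}

\begin{keywords}
optimal control, Maxwell's equations, edge elements, degenerate minimizers, resolution of singularities, error estimates.
\end{keywords}

\begin{AMS}
32B20, 35Q61, 49K40, 49M25, 65N15, 65N30.
\end{AMS}

\section{Introduction}
How accurately can the solutions of a nonconvex control problem be computed when nothing is known about their nondegeneracy? We study this question for the problem of Fuica, Lepe, and Venegas \cite{FLV}. Let $\Omega\subset\R^3$ be a bounded, simply connected Lipschitz polyhedron, divided into Lipschitz polyhedra $\Omega_1,\dots,\Omega_\ell$. For $\bbf,\by_\Omega,\bE_\Omega\in\bL^2(\Omega;\CC)$ and $\alpha\ge0$, the problem is to minimize
\begin{equation}\label{eq:cost}
\mathcal J(\by,\bu):=\tfrac12\|\by-\by_\Omega\|_\Omega^2+\tfrac12\|\cu\by-\bE_\Omega\|_\Omega^2+\tfrac\alpha2|\bu|^2
\end{equation}
under the constraints
\begin{gather}
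\cu\mu^{-1}\cu\by-\omega^2(\varepsilon_\sigma\cdot\bu)\by=\bbf\ \text{ in }\Omega,\qquad \by\times\bn=\mathbf 0\ \text{ on }\partial\Omega,\label{eq:state}\\
\bu\in U_{ad}:=\{\mathbf v\in\R^\ell:\mathbf a\le\mathbf v\le\mathbf b\},\qquad \mathbf 0<\mathbf a<\mathbf b.\label{eq:box}
\end{gather}
Here $\omega>0$ and $\varepsilon_\sigma=\varepsilon+i\sigma/\omega$. The permeability $\mu$, permittivity $\varepsilon$, and conductivity $\sigma$ lie between positive constants, and $\varepsilon_\sigma\cdot\bu$ equals $\varepsilon_\sigma\bu_k$ in $\Omega_k$. We write $j$ for the reduced cost, $j_h$ for its edge element approximation, and $\Z$ for the set of global minimizers of $j$ in $U_{ad}$.

The error analysis of nonconvex control problems is built on second-order sufficient conditions \cite{CT}. Under such a condition, and an assumed rate for the adjoint equation, \cite[Theorem 5.6]{FLV} bounds the control error by the first power of the state and adjoint errors. The a posteriori bound \cite[Theorem 5.10]{FLV} assumes in addition that the control error is already small and lies in a critical cone. For nondegenerate elliptic problems with finitely many parameters, the parameters are known to converge with twice the order of the energy error, up to logarithms in some cases \cite{RV,BIP}.

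These hypotheses concern the unknown solution, and several works address this difficulty. One can try to verify them numerically \cite{Aki}, certify global optimality by a bound on the adjoint state \cite{ADH}, assume other growth conditions \cite{Jork,FJ}, or estimate a criticality measure in place of the error \cite{LM}. For systems of equations, deflation regularizes singular solutions \cite{LVZ,HW,GY}. The closest result that we know is due to Zeng \cite{Zeng}. It approximates one point of a solution manifold with the order of the data error, provided that the dimension of the manifold equals the nullity of the Jacobian.

In contrast to these works, we impose no condition on the minimizers, and we approximate all of them. From $j_h$ and a tolerance $\delta_h\to0$ with $\max|j-j_h|\lesssim\delta_h^2$, we construct a set $\widehat\Z_h\subset U_{ad}$ such that, for sufficiently small $h$,
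\begin{equation}\label{eq:intro}
d_H(\widehat\Z_h,\Z)\lesssim e_{st}\,(e_{st}+e_{adj}).
\end{equation}
Here $d_H$ is the Hausdorff distance, and $e_{st}$, $e_{adj}$ are the largest best approximation errors of the state and adjoint state over a prescribed small complex neighborhood of $\Z$ (Theorem~\ref{thm:apriori}). Under the assumptions on $\bbf$, $\mu$, and $\varepsilon_\sigma$ made in \cite{FLV}, the choice $\delta_h=1/|\log h|$ is always allowed. We also obtain an a posteriori bound for piecewise smooth data (Theorem~\ref{thm:apost}) and a version for distributed coefficients with $\mathrm H^3$ regularization (Theorem~\ref{thm:distributed}). The post-processing cannot be omitted: Theorem~\ref{thm:example} gives smooth data for which \eqref{eq:intro} is of order $h^2$, while the discrete minimizers have the exact order $h^{2/(2m-1)}$.

The idea is visible for $j(u)=u^4$. A perturbation of size $\epsilon$ can move the minimizer by $\epsilon^{1/3}$. The same point is the zero of $j'''$, and this zero moves only by $O(\epsilon)$. We show that the whole solution set of any analytic problem on a box has a well-conditioned description of this kind. Countably many descriptions suffice for all problems, and a valid one can be recognized from inexact data. This yields Theorem~\ref{thm:recovery}, which is our main contribution and, to our knowledge, is new.

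We borrow three ideas. Kahan \cite{Kahan} observed that multiple roots are well conditioned once their multiplicities are fixed. Our descriptions come from resolution of singularities as in \cite{BM,RSW}; Miller \cite{Miller} showed that it can be carried out without adjoining real constants, and made it effective given an oracle for exact identities. Finally, selecting the first candidate in a list that fits the data goes back to Gold and Cover \cite{Gold,Cover}.

Our estimates are asymptotic. Their constants and mesh thresholds depend on the data and are not explicit. The post-processing is a finite search that is not designed for practical use; see Remarks~\ref{rem:scope} and~\ref{rem:cost}.

Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:state} treats the state and adjoint equations for complex controls. In section~\ref{sec:ocp} we parametrize the solution set and prove the recovery theorem. The error estimates follow in section~\ref{sec:fem}, and section~\ref{sec:example} contains the example.

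\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}
We set $\V:=\bH_0(\cu,\Omega)$ and $\mathcal C\bw:=(\bw,\cu\bw)$. The $\mathrm L^2(G)$ norm is $\|\cdot\|_G$, and $\langle\cdot,\cdot\rangle$ is the \emph{bilinear} pairing of $\mathrm L^2(\Omega;\CC^6)$. For $A\subset\R^\ell$ we put
\[
A_\rho:=\{\bu\in\CC^\ell:\dist(\bu,A)\le\rho\}.
\]
If $\Phi$ is holomorphic, so is $\Phi^\sharp(\bu):=\overline{\Phi(\overline\bu)}$. A \emph{box} is a product of nondegenerate compact intervals. It is \emph{rational} if their endpoints are. The point $\R^0$ counts as a rational box. Constants hidden in $\lesssim$ and $\simeq$ may depend on the data and on fixed parameters of the method, but not on $h$.

\subsection{Piecewise smooth fields}\label{sec:fields}
Let $P\mathrm W^{1,\infty}(\Omega)$ consist of the functions that belong to $\mathrm W^{1,\infty}(\Omega_k)$ for every $k$. For rates in terms of $h$ we use the assumption of \cite{FLV}:
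\begin{equation}\label{eq:reg}
\bbf\in\bH(\di,\Omega),\qquad \mu,\varepsilon_\sigma\in P\mathrm W^{1,\infty}(\Omega).
\end{equation}
Let $\Pi_0$ and $\Pi_1$ be the $\bL^2$-orthogonal projections onto $\nabla\mathrm H_0^1(\Omega)$ and $\nabla\mathrm H^1(\Omega)$. The following facts hold for $0\le s<1/2$.
\begin{itemize}
\item $\Pi_0$ and $\Pi_1$ are bounded on $\bH^s(\Omega)$, and $\Pi_0$ maps $\bH(\di,\Omega)$ into $\bH^s(\Omega)$. This is the shift theorem for the Laplacian \cite{Savare}.
\item Functions in $P\mathrm W^{1,\infty}(\Omega)$ are multipliers of $\bH^s(\Omega)$ \cite{BGL}.
\item $\bH_0(\cu)\cap\bH(\di)$ and $\bH(\cu)\cap\bH_0(\di)$ embed in $\bH^{1/2}(\Omega)$ \cite[Proposition 3.7]{ABDG}.
\end{itemize}

\subsection{The {\L}ojasiewicz inequality}
Let $j$ be real analytic near a box $K$, and let $Z=\argmin_Kj$. By \cite[Theorem 6.4]{BM}, there are $C,\vartheta>0$ with $\dist(\cdot,Z)\le C(j-\min_Kj)^\vartheta$ on $K$. For continuous $g$, define
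\[
P_K(g,\delta):=\{\bu\in K:g(\bu)\le\min\nolimits_Kg+2\delta\}.
\]
If $\|g-j\|_{C(K)}\le\delta$, then $Z\subset P_K(g,\delta)\subset\{j\le\min_Kj+4\delta\}$. Hence
\begin{equation}\label{eq:loj}
Z\subset P_K(g,\delta),\qquad d_H(P_K(g,\delta),Z)\le C(4\delta)^\vartheta .
\end{equation}

\section{The state equation}\label{sec:state}
We shall need derivatives of $j-j_h$ of every order. To obtain them from Cauchy's estimates, we allow complex controls.

\subsection{The model problem}
For $\bu\in\CC^\ell$, set $\kappa_\bu:=\omega^2\varepsilon_\sigma\cdot\bu$ and introduce the symmetric bilinear form
\[
\mathsf a_\bu(\bv,\bw):=\int_\Omega\big(\mu^{-1}\cu\bv\cdot\cu\bw-\kappa_\bu\bv\cdot\bw\big).
\]
Fix $\rho_0>0$ so small that $\mathfrak{Im}\,\kappa_\bu$ has a positive lower bound for $\bu\in(U_{ad})_{2\rho_0}$, and put $\mathcal D:=(U_{ad})_{\rho_0}$. Taking first imaginary and then real parts gives
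\begin{equation}\label{eq:coercive}
\|\bv\|_\V^2\lesssim|\mathsf a_\bu(\bv,\overline\bv)|\qquad\forall\bv\in\V,\ \bu\in(U_{ad})_{2\rho_0}.
\end{equation}
We may thus define $\by(\bu),\bp(\bu)\in\V$ and $R(\bu):=\mathcal C\by(\bu)-(\by_\Omega,\bE_\Omega)$ by
\begin{equation}\label{eq:weak}
\mathsf a_\bu(\by(\bu),\bw)=\int_\Omega\bbf\cdot\bw,\qquad
\mathsf a_\bu(\bp(\bu),\bw)=\langle R^\sharp(\bu),\mathcal C\bw\rangle\qquad\forall\bw\in\V.
\end{equation}
For real $\bu$ these are the state and the adjoint state of \cite{FLV}. Since $\mathsf a_\bu$ is affine in $\bu$, both are holomorphic and bounded in the interior of $(U_{ad})_{2\rho_0}$.

The next result uses the perturbation argument of \cite{BGL,Ciarlet}. We prove it because we need the adjoint state and uniformity in $\bu$.

\begin{lemma}[extra regularity]\label{lem:reg}
Assume \eqref{eq:reg}. There is $\mathfrak t\in(0,1/4]$ such that, for $0<s<\mathfrak t$, the field $\mathcal C\by(\bu)$ is bounded in $\bH^s(\Omega)^2$ uniformly in $\bu\in\mathcal D$. If $\by_\Omega,\bE_\Omega\in\bH^s(\Omega)$, the same holds for $\mathcal C\bp(\bu)$.
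\end{lemma}
\begin{proof}
Let $\bv\in\V$ solve $\mathsf a_\bu(\bv,\bw)=\langle(\bF,\bG),\mathcal C\bw\rangle$ for all $\bw\in\V$, where $\bF\in\bL^2$ and $\Pi_0\bF,\bG\in\bH^s$. Put $\bz:=\mu^{-1}\cu\bv-\bG$. Then $\cu\bz=\bF+\kappa_\bu\bv$, $\Pi_0(\kappa_\bu\bv+\bF)=\mathbf 0$, and $\Pi_1(\mu\bz+\mu\bG)=\mathbf 0$. For small $\lambda>0$ there is $q_0<1$ with $|1+i\lambda\kappa_\bu|\le q_0$ and $|1-\lambda\mu|\le q_0$ for all $\bu\in\mathcal D$. We have
\begin{align*}
\bv-\Pi_0[(1+i\lambda\kappa_\bu)\bv]&=(I-\Pi_0)\bv+i\lambda\Pi_0\bF,\\
\bz-\Pi_1[(1-\lambda\mu)\bz]&=(I-\Pi_1)\bz-\lambda\Pi_1(\mu\bG).
\end{align*}
By section~\ref{sec:fields}, the right-hand sides are bounded in $\bH^s$. The operators subtracted on the left have norm at most $q_0$ on $\bL^2$ and are uniformly bounded on $\bH^{1/4}$. By interpolation they are uniform contractions on $\bH^s$ for $s$ below some $\mathfrak t>0$. Neumann series now bound $\bv$ and $\bz$, hence $\cu\bv$, in $\bH^s$. Apply this with $(\bF,\bG)=(\bbf,\mathbf 0)$ and then with $(\bF,\bG)=R^\sharp(\bu)$.
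\end{proof}

\subsection{Finite element approximation}
Let $\{\T_h\}$ be shape regular tetrahedral meshes that resolve the partition, and let $\V_h\subset\V$ be the lowest-order N\'ed\'elec space. Replacing $\V$ by $\V_h$ in \eqref{eq:weak} defines $\by_h(\bu)$, $R_h(\bu)$, and, with right-hand side $R_h^\sharp(\bu)$, the field $\bp_h(\bu)$. These maps are holomorphic and bounded uniformly in $h$.

\subsubsection{A priori error estimates for the model problem}
For a set $D\subset\mathcal D$ that is invariant under conjugation, define
\[
e_{st}(D):=\sup_{\bu\in D}\dist_\V(\by(\bu),\V_h),\qquad e_{adj}(D):=\sup_{\bu\in D}\dist_\V(\bp(\bu),\V_h).
\]
C\'ea's lemma and \eqref{eq:coercive} give, for $\bu\in D$,
\begin{equation}\label{eq:cea}
\|\by(\bu)-\by_h(\bu)\|_\V\lesssim e_{st}(D),\qquad\|\bp(\bu)-\bp_h(\bu)\|_\V\lesssim e_{st}(D)+e_{adj}(D).
\end{equation}
For $\bv\in\V$, and for $0<s<1/2$ or $s=1$, we have \cite{EG,Monk}
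\begin{equation}\label{eq:approx}
\dist_\V(\bv,\V_h)\lesssim h^s\|\mathcal C\bv\|_{\bH^s(\Omega)^2}.
\end{equation}

\subsubsection{A posteriori error estimates for the model problem}
In statements about estimators, $h$ may be a mere index of the meshes, and we assume
\begin{equation}\label{eq:regapost}
\mu,\varepsilon_\sigma\in P\mathrm W^{1,\infty}(\Omega),\qquad\bbf|_T,\ \by_\Omega|_T,\ \bE_\Omega|_T\in\bH^1(T)\quad\forall T\in\T_h.
\end{equation}
With sums over the elements $T$ and the interior faces $S$, let
\begin{align*}
\E(\bF,\bG)^2:={}&\sum_Th_T^2\big(\|\di\bF\|_T^2+\|\bF+\cu\bG\|_T^2\big)\\
&+\sum_Sh_S\big(\|\llbracket\bF\cdot\bn\rrbracket\|_S^2+\|\llbracket\bG\times\bn\rrbracket\|_S^2\big).
\end{align*}
If $\bw\mapsto\langle(\bF,\bG),\mathcal C\bw\rangle$ vanishes on $\V_h$, then its norm in $\V'$ is $\lesssim\E(\bF,\bG)$; see \cite{Schoberl} and the proofs of \cite[Theorem 3.3, Lemma 5.9]{FLV}. Up to equivalent weights, the estimators of \cite{FLV} at a control $\bu$ are
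\[
\E_{st}:=\E(\bbf+\kappa_\bu\by_h,-\mu^{-1}\cu\by_h),\qquad
\E_{adj}:=\E\big(R_h^\sharp+(\kappa_\bu\bp_h,-\mu^{-1}\cu\bp_h)\big),
\]
and $\E_{ocp}^2:=\E_{st}^2+\E_{adj}^2$. By \eqref{eq:coercive}, $\|\by(\bu)-\by_h(\bu)\|_\V\lesssim\E_{st}(\bu)$ and $\|\bp(\bu)-\bp_h(\bu)\|_\V\lesssim\E_{adj}(\bu)+\E_{st}(\overline\bu)$. Therefore
\begin{equation}\label{eq:reliable}
e_{st}(D)\lesssim\sup_D\E_{st},\qquad e_{adj}(D)\lesssim\sup_D\E_{ocp}.
\end{equation}

\section{The optimal control problem}\label{sec:ocp}

\subsection{Existence of solutions and analyticity}
The reduced cost has the holomorphic extension
\begin{equation}\label{eq:j}
j(\bu)=\tfrac12\langle R(\bu),R^\sharp(\bu)\rangle+\tfrac\alpha2\textstyle\sum_k\bu_k^2.
\end{equation}
In particular, $\Z$ is nonempty and compact. It need not be finite. If $\varepsilon_\sigma$ is constant and $\bbf=\nabla\psi$ with $\psi\in C_c^\infty(\Omega_1)$, then $\by(\bu)=-\nabla\psi/(\omega^2\varepsilon_\sigma\bu_1)$. For $\alpha=0$ and $\ell\ge2$, no optimal control is then isolated.

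In the rest of this section, $K=\prod_k[a_k,b_k]\subset\R^\ell$ is any box and $j$ is \emph{any} function that is real analytic near $K$. We eliminate the constraints with the analytic map $\Lambda:\R^\ell\to K$,
\begin{equation}\label{eq:Lambda}
\Lambda_k(x):=\frac{a_k+b_k}2+(b_k-a_k)\frac{x_k}{1+x_k^2},\qquad\Lambda([-1,1]^\ell)=K.
\end{equation}

\subsection{Programs}
A \emph{program} is a finite list of instructions. Given an input $g\in C^\infty(K)$, each instruction produces a smooth real function on a specified rational box, possibly from functions produced earlier. The possible results are:
\begin{enumerate}
\item[(I1)] a polynomial with rational coefficients, or the function $g\circ\Lambda$;
\item[(I2)] a sum or product of two functions on the same box, or a first partial derivative;
\item[(I3)] the quotient $(\Phi-\Phi|_{x_i=0})/x_i$, where the box of $\Phi$ meets $\{x_i=0\}$;
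\item[(I4)] the composition $\Phi\circ\Psi$, where $\Phi$ lives on $Q\subset\R^m$ and $\Psi=(\Psi_1,\dots,\Psi_m)$ on $Q'$, under the guard $\Psi(Q')\subset\operatorname{int}Q$;
\item[(I5)] the function $\theta$ on $Q$ with $\Phi(x,\theta(x))=0$, where $\Phi(x,t)$ lives on $Q\times[t_-,t_+]$, under the guard $\partial_t\Phi>0$ and $\Phi(\cdot,t_-)<0<\Phi(\cdot,t_+)$.
\end{enumerate}
There are countably many programs. A program \emph{runs on $g$} if all its guards hold, and we then write $\Phi[g]$ for the functions it produces. Each guard says that finitely many continuous functions are positive on compact boxes. The \emph{margin} $\mathfrak m(g)$ is the least of $1$ and the minima of these functions if the program runs on $g$, and $0$ otherwise.

Instruction (I3) discards the remainder of a division. This allows a resolution of the singularities of $j$ to be executed on a perturbation of $j$, where those singularities are in general absent.

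\begin{lemma}[stability of programs]\label{lem:stable}
Consider a program with $n$ instructions, and let $r\ge n+1$.

$\mathrm{(i)}$ If it runs on $j$, then it runs on all $g$ near $j$ in $C^r(K)$, and every function it produces satisfies $\|\Phi[g]-\Phi[j]\|_{C^1}\le C\|g-j\|_{C^r(K)}$, with $C$ independent of $g$.

$\mathrm{(ii)}$ Whether or not it runs on $j$, we have $\mathfrak m(g)\to\mathfrak m(j)$ as $g\to j$ in $C^r(K)$.
\end{lemma}
\begin{proof}
The guards are open conditions in $C^1$. Near arguments that satisfy its guard, each instruction is Lipschitz from $C^{k+1}$ to $C^k$ for every $k$. This is clear for (I1) and (I2). The quotient in (I3) equals $\int_0^1\partial_i\Phi(\dots,\xi x_i,\dots)\,\mathrm d\xi$. For (I4), use the chain rule and the mean value theorem. For (I5), start from $|\theta-\tilde\theta|\le\|\Phi-\tilde\Phi\|_{C^0}/\min\partial_t\Phi$, and use $\partial_i\theta=-(\partial_i\Phi/\partial_t\Phi)(x,\theta)$ inductively. Thus each instruction loses at most one derivative, which proves (i). It also proves (ii) when the program runs on $j$.

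Otherwise, consider the first guard that fails for $j$, and apply (i) to the instructions before it. As $g\to j$, one of the minima in that guard tends to a nonpositive number. Hence $\mathfrak m(g)\to0$.
\end{proof}

\subsection{Parametrization of the solution set}
A real analytic function on an open set $W\subset\R^m$ is \emph{constructible} if every point of $W$ is interior to a rational box on which the function equals $\Phi[j]$, for some program that runs on $j$. A map is constructible if its components are.

Programs can be concatenated, and boxes can be shrunk by (I4). Hence constructible functions are closed under sums, products, derivatives, composition, and the solution of a scalar equation by the implicit function theorem. Moreover, if $F$ is constructible and $F/x_i$ is analytic, then $F/x_i$ is constructible. Near points with $x_i=0$ this is (I3); elsewhere $1/x_i$ is obtained by solving $tx_i-1=0$.

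We use the following terms. A function is \emph{nontrivial} if it vanishes identically on no nonempty open set, and \emph{normal} if it is a monomial times an analytic function without zeros. A \emph{chart} is a constructible map between open subsets of $\R^m$ with nontrivial Jacobian determinant. A chart is a local diffeomorphism on a dense set. Therefore charts pull nontrivial functions back to nontrivial ones, and compositions of charts are charts.

A function $F$ on $W$ is \emph{resolved over} a compact set $L\subset W$ if there are finitely many charts $\phi_\nu:W_\nu\to W$ and compact sets $L_\nu\subset W_\nu$ such that
\begin{equation}\label{eq:cover}
L\subset\textstyle\bigcup_\nu\phi_\nu(L_\nu)
\end{equation}
and each $F\circ\phi_\nu$ is normal. It is \emph{resolved at} a point if it is resolved over a compact neighborhood of that point. Compactness and composition give two rules:
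\begin{enumerate}
\item[(a)] if $F$ is resolved at each point of $L$, then it is resolved over a compact neighborhood of $L$;
\item[(b)] if charts satisfy \eqref{eq:cover} and each $F\circ\phi_\nu$ is resolved at each point of $L_\nu$, then $F$ is resolved over $L$.
\end{enumerate}

The next two results are variants of \cite[Theorem 4.4]{BM}, \cite{RSW}, and \cite[Theorem 0.2]{Miller}. We give full proofs, since we need to know that (I1)--(I5) suffice.

\begin{lemma}[resolution by programs]\label{lem:resolution}
A nontrivial constructible function $F$ is resolved at every point of its domain.
\end{lemma}
\begin{proof}
We use induction on the number $m$ of variables. The case $m=0$ is trivial. For $m\ge1$, write the variables as $(x,t)\in\R^{m-1}\times\R$. We prove the following claim by a second induction, on $d$.

\smallskip
$(A_d)$ \emph{Suppose that $F=q(x)H(x,t)$ near $(x^0,t^0)$, where $q$ and $H$ are constructible, $q$ is nontrivial, and $\partial_t^kH(x^0,t^0)\ne0$ for some $k\le d$. Then $F$ is resolved at $(x^0,t^0)$.}
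\smallskip

These claims imply the lemma. Indeed, the lowest nonzero homogeneous Taylor term of $F$ at a given point is nonzero at some nonzero rational vector. After a rational linear change of variables, some $(A_d)$ applies with $q=1$.

We first observe that
\begin{equation}\label{eq:basic}
q(x)\,t^dH_d(x,t)\ \text{ is resolved at every point where }H_d\ne0,
\end{equation}
for any analytic $H_d$. It suffices to resolve $q$ by the induction on $m$ and to leave $t$ unchanged. This proves $(A_0)$. Now let $d\ge1$ and assume $(A_{d-1})$.

\underline{Step 1.} (preparation) By $(A_{d-1})$, we may assume that $\partial_t^{d-1}H=0$ and $\partial_t^dH\ne0$ at $(x^0,t^0)$. Let $\theta$ solve $\partial_t^{d-1}H(x,\theta(x))=0$ with $\theta(x^0)=t^0$. After the chart $(x,t)\mapsto(x,t+\theta(x))$, we have $t^0=0$ and, on the product of a ball and an interval,
\begin{equation}\label{eq:prepared}
\partial_t^dH\ne0,\qquad H=\sum_{k=0}^{d-2}c_k(x)t^k+t^dH_d(x,t).
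\end{equation}
The $c_k$ are constructible, and $H_d$ has no zeros by Taylor's formula. Moreover, $\partial_t^{d-1}H\ne0$ for $t\ne0$, so $(A_{d-1})$ covers all points with $t\ne0$. Charts that act only on $x$ preserve these properties.

\underline{Step 2.} (monomial coefficients) Let $N:=2\cdot d!$ and $S:=\sum_kc_k^{N/(d-k)}$. All exponents here are even. If $S$ vanishes identically, so do the $c_k$, and \eqref{eq:basic} applies. Otherwise we resolve $qS$ by the induction on $m$. By rule (b), we may assume that $qS$ is normal. The ring of analytic germs is factorial, so $q$ and $S$ are normal near each point.

Next we apply the charts $x\mapsto(\pm x_1^N,\dots,\pm x_{m-1}^N)$, with all choices of signs. They are proper and jointly surjective, so rule (b) applies again. Now $q$ is normal, and $S$ is $x^{N\gamma}$ times a function without zeros, for some multi-index $\gamma$. Locally $|c_k|\le C|x^\gamma|^{d-k}$, so we can divide $c_k$ by the factors of $x^{(d-k)\gamma}$, one at a time. Thus
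\begin{equation}\label{eq:monomial}
q\text{ is normal},\qquad c_k=x^{(d-k)\gamma}\tilde c_k,\qquad\text{the }\tilde c_k\text{ have no common zero}.
\end{equation}
The last property holds because $\sum_k\tilde c_k^{N/(d-k)}=S/x^{N\gamma}$.

\underline{Step 3.} (blowing up) We show, by a third induction on $|\gamma|$, that $F=qH$ is resolved at any point $(x^0,0)$ near which \eqref{eq:prepared} and \eqref{eq:monomial} hold. If $(x^0)^\gamma\ne0$, as happens for $\gamma=0$, then some $c_k(x^0)\ne0$ and $(A_{d-1})$ applies. Otherwise choose $i$ with $\gamma_i>0$ and $x_i^0=0$, and consider the charts
\[
\phi_1(x,t):=(x,x_it),\qquad\phi_2(x,t):=(x_1,\dots,x_it,\dots,x_{m-1},t).
\]

Under $\phi_2$, each term $c_kt^k$ becomes divisible by $x_it^d$. Hence $H\circ\phi_2$ is $t^d$ times a function whose value at $(x^0,0)$ is $H_d(x^0,0)\ne0$. So, for some $\eta>0$, the function $F\circ\phi_2$ is normal near $L_2:=\{|x-x^0|_\infty\le\eta,\ |t|\le\eta\}$.

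Under $\phi_1$, we have $H\circ\phi_1=x_i^d\widetilde H$ near the whole line $\{x^0\}\times\R$, where
\[
\widetilde H=\sum_{k=0}^{d-2}x^{(d-k)(\gamma-e_i)}\tilde c_k(x)t^k+t^dH_d(x,x_it)
\]
and $e_i$ is the $i$th unit multi-index. The function $\widetilde H$ is constructible, and $\partial_t^d\widetilde H=(\partial_t^dH)\circ\phi_1\ne0$. Hence $F\circ\phi_1=(x_i^dq)\widetilde H$ is resolved at $(x^0,0)$ by the induction on $|\gamma|$. For $t\ne0$ we have $\partial_t^{d-1}\widetilde H(x^0,t)\ne0$, so it is resolved at $(x^0,t)$ by $(A_{d-1})$. By rule (a), it is resolved over $L_1:=\{|x-x^0|_\infty\le\eta',\ |t|\le1/\eta\}$ for some $\eta'\in(0,\eta]$.

Finally, let $|x-x^0|_\infty\le\eta'$ and $|t|\le\eta$. The point $(x,t)$ lies in $\phi_1(L_1)$ if $|x_i|\ge\eta|t|$, and in $\phi_2(L_2)$ otherwise. Composing charts, we conclude that $F$ is resolved at $(x^0,0)$.
\end{proof}

A \emph{model} $M$ is a program together with a finite, nonempty list of $\ell$-tuples $\Phi_\nu$ of the functions it produces, each tuple living on one box $Q_\nu$. If the program runs on $g$, the model defines the compact set
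\[
M[g]:=\textstyle\bigcup_\nu\Lambda\big(\Phi_\nu[g](Q_\nu)\big)\subset K.
\]
If it runs on $j$, Lemma~\ref{lem:stable} gives, for $g$ near $j$ in $C^r(K)$,
\begin{equation}\label{eq:modelLip}
d_H(M[g],M[j])\le C\|g-j\|_{C^r(K)}.
\end{equation}

\begin{proposition}[existence of an exact model]\label{prop:model}
Some model $M$ runs on $j$ and satisfies $M[j]=\argmin_Kj$.
\end{proposition}
\begin{proof}
If $j$ is constant on $K$, take the identity map on $[-1,1]^\ell$. Otherwise $F:=|\nabla(j\circ\Lambda)|^2$ is nontrivial and constructible on $\R^\ell$. Resolve it over $[-1,1]^\ell$. The zero set of each $F\circ\phi_\nu$ is a union of coordinate hyperplanes, intersected with $W_\nu$. The restriction of $\phi_\nu$ to such a hyperplane is constructible. Cover the intersection of the hyperplane with $L_\nu$ by finitely many rational boxes on which this restriction is produced by a program.

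We obtain finitely many maps $\Phi[j]:Q\to\R^\ell$. Their images consist of critical points of $j\circ\Lambda$ and contain all critical points in $[-1,1]^\ell$. By the chain rule, $j\circ\Lambda\circ\Phi[j]$ is constant on $Q$. Keep the maps for which this constant is $\min_Kj$. Then $M[j]\subset\argmin_Kj$.

Conversely, a minimizer of $j$ equals $\Lambda(x)$ for some $x\in[-1,1]^\ell$. This $x$ minimizes $j\circ\Lambda$ on $\R^\ell$, so it is a critical point and lies in the image of a map that we kept.
\end{proof}

\subsection{Recovery of the solution set}
Fix, independently of $j$, a list $M_1,M_2,\dots$ in which every model occurs infinitely often. Let $\mathfrak m_n$ be the margin of $M_n$. Algorithm~\ref{alg} compares the models with a sublevel set. That set may be inaccurate, but it serves only to choose the model.

\begin{algorithm}[!h]
\caption{\textbf{Recovery rule.}}\label{alg}
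\textbf{Input:} $g\in C^\infty(K)$ and $\delta\in(0,1)$.\\
$\mathbf 1$: Set $P:=P_K(g,\delta)$ and $\tau:=1/|\log\delta|$.\\
$\mathbf 2$: Accept an index $n\le1/\tau$ if $\mathfrak m_n(g)\ge1/n$ and $d_H(M_n[g],P)\le\tau$.\\
$\mathbf 3$: Return $\mathcal R_K(g,\delta):=M_n[g]$ for the least accepted $n$. If there is none, return $P$.
\end{algorithm}

\begin{theorem}[recovery with linear error]\label{thm:recovery}
For every function $j$ that is real analytic near $K$, there exist $r\in\mathbb N$ and $C,\delta_0>0$ such that
\[
d_H\big(\mathcal R_K(g,\delta),\argmin_Kj\big)\le C\|g-j\|_{C^r(K)}
\]
whenever $g\in C^\infty(K)$, $0<\delta\le\delta_0$, and $\|g-j\|_{C^r(K)}\le\delta$.
\end{theorem}
\begin{proof}
Put $Z:=\argmin_Kj$. The model of Proposition~\ref{prop:model} occurs infinitely often in the list. Hence there is $n_*$ with $M_{n_*}[j]=Z$ and $\mathfrak m_{n_*}(j)>1/n_*$. Choose $r$ so that Lemma~\ref{lem:stable} applies to $M_1,\dots,M_{n_*}$. Below we decrease $\delta_0$ finitely many times.

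\underline{Step 1.} ($n_*$ is accepted) For small $\delta$ we have $n_*\le1/\tau$ and $\mathfrak m_{n_*}(g)\ge1/n_*$. By \eqref{eq:modelLip} and \eqref{eq:loj},
\[
d_H(M_{n_*}[g],P)\le C(\delta+\delta^\vartheta)\le\tau.
\]

\underline{Step 2.} (wrong models are rejected) Let $n<n_*$. If $M_n$ does not run on $j$, then $\mathfrak m_n(g)<1/n$ for small $\delta$, by Lemma~\ref{lem:stable}(ii). If it runs on $j$ but $M_n[j]\ne Z$, then, for small $\delta$,
\[
d_H(M_n[g],P)\ge d_H(M_n[j],Z)-C(\delta+\delta^\vartheta)>\tau,
\]
because distinct compact sets have positive Hausdorff distance.

\underline{Step 3.} (conclusion) The selected index satisfies $n\le n_*$ and $M_n[j]=Z$. The claim follows from \eqref{eq:modelLip}, with the largest of finitely many constants.
\end{proof}

\begin{remark}[scope]\label{rem:scope}
The bound involves the actual perturbation, so $\delta$ may be a gross overestimate. With $j=|\Psi|^2$, the theorem recovers the real zero set in $K$ of any analytic system $\Psi=0$, if that set is nonempty. No rule admits locally uniform constants. Indeed, the minimizers of $u^4$ and $u^4-\epsilon u$ on $[-1,1]$ differ by $(\epsilon/4)^{1/3}$, while one input is within $O(\epsilon)$ of both functions. A similar gap between pointwise and uniform rates is known for finite mixtures \cite{HK}.
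\end{remark}

\section{Finite element approximation}\label{sec:fem}
We return to \eqref{eq:cost}--\eqref{eq:box}. The discrete reduced cost $j_h$ is given by \eqref{eq:j} with $R_h$ in place of $R$. For real controls it is the functional minimized in \cite{FLV}.

\subsection{The post-processed scheme}
We begin with the usual duality argument, written for complex controls.

\begin{proposition}[error in the reduced cost]\label{prop:cost}
If $D\subset\mathcal D$ is invariant under conjugation, then
\[
\sup_D|j-j_h|\lesssim e_{st}(D)\big(e_{st}(D)+e_{adj}(D)\big).
\]
\end{proposition}
\begin{proof}
Let $\bz:=\by-\by_h$. Since $R_h=R-\mathcal C\bz$,
\[
2(j-j_h)=\langle\mathcal C\bz,R^\sharp\rangle+\langle\mathcal C\bz,R^\sharp\rangle^\sharp-\langle\mathcal C\bz,\mathcal C\bz^\sharp\rangle.
\]
By \eqref{eq:weak}, symmetry, and Galerkin orthogonality, $\langle\mathcal C\bz,R^\sharp\rangle=\mathsf a_\bu(\bp-\bw_h,\bz)$ for every $\bw_h\in\V_h$. Now use \eqref{eq:cea} at $\bu$ and at $\overline\bu$.
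\end{proof}

We call tolerances $\delta_h\in(0,1)$ \emph{admissible} if
\begin{equation}\label{eq:tol}
\delta_h\to0\quad\text{as }h\downarrow0,\qquad\|j-j_h\|_{C(U_{ad})}\lesssim\delta_h^2.
\end{equation}
Fix any $\rho\in(0,\rho_0]$, and divide $U_{ad}$ into finitely many boxes $K$ of diameter at most $\rho/2$. The \emph{post-processed solution set} is
\[
\widehat\Z_h:=\bigcup_{K\cap P_h\ne\emptyset}\mathcal R_K(j_h|_K,\delta_h),\qquad P_h:=P_{U_{ad}}(j_h,\delta_h).
\]
The subdivision makes the order depend only on controls near $\Z$. This is useful because the regularity of the fields varies with the coefficients.

\subsection{A priori error estimates}

\begin{theorem}[a priori error estimate]\label{thm:apriori}
Let the tolerances be admissible. There is $h_\dagger>0$ such that
\begin{equation}\label{eq:main}
d_H(\widehat\Z_h,\Z)\lesssim e_{st}(\Z_\rho)\big(e_{st}(\Z_\rho)+e_{adj}(\Z_\rho)\big)\qquad\forall h<h_\dagger.
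\end{equation}
Moreover, if $\bu^*\in\Z$ and $\hat\bu\in\widehat\Z_h$ satisfy $|\bu^*-\hat\bu|\le d_H(\widehat\Z_h,\Z)$, then
\begin{equation}\label{eq:mainstate}
\|\by(\bu^*)-\by_h(\hat\bu)\|_\V+\|\bp(\bu^*)-\bp_h(\hat\bu)\|_\V\lesssim e_{st}(\Z_\rho)+e_{adj}(\Z_\rho).
\end{equation}
\end{theorem}
\begin{proof}
\underline{Step 1.} (the selected boxes) For small $h$, \eqref{eq:tol} gives $\|j-j_h\|_{C(U_{ad})}\le\delta_h$. By \eqref{eq:loj}, $\Z\subset P_h$ and $d_H(P_h,\Z)\to0$. Hence, for small $h$, a box meets $P_h$ if and only if it meets $\Z$. For such a box, $\argmin_Kj=\Z\cap K$.

\underline{Step 2.} (the controls) Let $K$ meet $\Z$, and take $r$ from Theorem~\ref{thm:recovery}. Cauchy's estimates bound each derivative of $j-j_h$ on $K$ uniformly in $h$. By interpolation,
\[
\|j-j_h\|_{C^r(K)}\lesssim\|j-j_h\|_{C(K)}^{3/4}\|j-j_h\|_{C^{4r}(K)}^{1/4}\lesssim\delta_h^{3/2}.
\]
Thus Theorem~\ref{thm:recovery} applies for small $h$. Since $K_{\rho/2}\subset\Z_\rho$, a second use of Cauchy's estimates yields
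\[
d_H\big(\mathcal R_K(j_h|_K,\delta_h),\Z\cap K\big)\lesssim\|j-j_h\|_{C^r(K)}\lesssim\sup_{\Z_\rho}|j-j_h|.
\]
Taking the union over $K$ and using Proposition~\ref{prop:cost} proves \eqref{eq:main}.

\underline{Step 3.} (the fields) The maps $\by_h$ and $\bp_h$ are Lipschitz on $U_{ad}$ uniformly in $h$, and $e_{st}$ is bounded. Hence \eqref{eq:mainstate} follows from \eqref{eq:cea} at $\bu^*$ and \eqref{eq:main}.
\end{proof}

The theorem also covers a strict local minimizer, degenerate or not. One replaces $U_{ad}$ by a subbox in which it is the only global minimizer.

\begin{corollary}[convergence rates]\label{cor:rates}
Assume \eqref{eq:reg}, and let $0<s<\mathfrak t$ with $\mathfrak t$ from Lemma~\ref{lem:reg}. Then $\delta_h=1/|\log h|$ is admissible, and $d_H(\widehat\Z_h,\Z)\lesssim h^s$ for small $h$. If $\by_\Omega,\bE_\Omega\in\bH^s(\Omega)$, then
\[
d_H(\widehat\Z_h,\Z)\lesssim h^{2s}.
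\]
If $\mathcal C\by$ and $\mathcal C\bp$ are bounded in $\bH^1(\Omega)^2$ on $\Z_\rho$, the bound improves to $h^2$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:reg} and \eqref{eq:approx} give $e_{st}(\mathcal D)\lesssim h^s$, and $e_{adj}(\mathcal D)$ is bounded. So \eqref{eq:tol} follows from Proposition~\ref{prop:cost}. The three rates follow from \eqref{eq:main}, Lemma~\ref{lem:reg}, and \eqref{eq:approx}.
\end{proof}

\begin{remark}[finiteness of the post-processing]\label{rem:cost}
By Cramer's rule, $j_h$ is a rational function. Every function that a program produces from it is therefore semialgebraic. By the Tarski--Seidenberg theorem, given $\tau$, the tests in Algorithm~\ref{alg} can be decided in finitely many operations of exact real arithmetic. We have no useful bound on the index $n_*$, and hence none on $h_\dagger$.
\end{remark}

\subsection{A posteriori error estimates}
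The following bound involves only discrete quantities. It requires neither a second-order condition nor the critical cone condition of \cite[Theorem 5.10]{FLV}.

\begin{theorem}[asymptotic reliability]\label{thm:apost}
Assume \eqref{eq:regapost}, and let the tolerances be admissible. This is the case if $\max_{U_{ad}}\E_{ocp}\le\delta_h\to0$. With $D_h:=(P_h)_\rho$, there is $h_\dagger>0$ such that
\[
d_H(\widehat\Z_h,\Z)\lesssim\Big(\max_{D_h}\E_{st}\Big)\Big(\max_{D_h}\E_{ocp}\Big)\qquad\forall h<h_\dagger,
\]
and the left-hand side of \eqref{eq:mainstate} is $\lesssim\max_{D_h}\E_{ocp}$.
\end{theorem}
\begin{proof}
The criterion for admissibility follows from Proposition~\ref{prop:cost} and \eqref{eq:reliable} with $D=U_{ad}$. For small $h$ we have $\Z\subset P_h$, so $\Z_\rho\subset D_h$. Combine Theorem~\ref{thm:apriori} with \eqref{eq:reliable}.
\end{proof}

\subsection{Distributed coefficients}
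The method is not confined to finitely many controls. We treat a regularized distributed problem in which the bounds are built into the coefficient. It differs from the problem with explicit constraints in \cite{Yousept}, for which convergence was proved without a rate.

Let $\alpha>0$, $0<a<b$, and $\mathcal H:=\mathrm H^3(\Omega;\R)$, and let $\Lambda:\R\to[a,b]$ be as in \eqref{eq:Lambda}. For $v\in\mathcal H$, replace $\varepsilon_\sigma\cdot\bu$ by $\varepsilon_\sigma\Lambda(v)$ in \eqref{eq:state}. Let $G(v)$ be the sum of the two tracking terms in \eqref{eq:cost}, and let $G_h(v)$ be its edge element counterpart. We minimize
\[
J(v):=G(v)+\tfrac\alpha2\|v\|_{\mathcal H}^2
\]
over $\mathcal H$, and define $J_h$ accordingly. The control is not discretized.

Section~\ref{sec:state} and Proposition~\ref{prop:cost} use only holomorphy and the bounds on the coefficient, so they remain valid. Since $\Lambda'$ is bounded for $|\mathfrak{Im}\,t|\le1/2$, the functionals $G$ and $G_h$ are holomorphic and uniformly bounded on a strip $\{\|\mathfrak{Im}\,v\|_{\mathrm L^\infty}<\rho_1\}$ of $\mathrm L^\infty(\Omega;\CC)$. Cauchy's estimates give $C_0$, determined by the data, with
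\[
0\le G(v)\le C_0,\qquad|G''(v)w^2|\le C_0\|w\|_{\mathrm L^\infty}^2
\]
for all real $v$ and $w$, and likewise for $G_h$.

We now make a Lyapunov--Schmidt reduction. The embedding $\mathcal H\subset\mathrm L^\infty$ is compact. Hence there is a finite-dimensional subspace $\mathcal H_0\ne\{0\}$ with $C_0\|w\|_{\mathrm L^\infty}^2\le\frac\alpha2\|w\|_{\mathcal H}^2$ on $\mathcal H_0^\perp$. For $x\in\mathcal H_0$, the functionals $J(x+\cdot)$ and $J_h(x+\cdot)$ are strongly convex on $\mathcal H_0^\perp$ with modulus $\alpha/2$. Let $w(x)$ and $w_h(x)$ be their minimizers, and let $\tilde\jmath(x)$ and $\tilde\jmath_h(x)$ be their minima. Fix a box $B\subset\mathcal H_0$ that contains $\{\frac\alpha2\|x\|_{\mathcal H}^2\le C_0\}$, and set
\[
\widehat{\mathcal V}_h:=\big\{x+w_h(x):x\in\mathcal R_B(\tilde\jmath_h,1/|\log h|)\big\}.
\]

\begin{theorem}[distributed coefficients]\label{thm:distributed}
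In this setting, assume \eqref{eq:reg}. There is $\mathfrak t'>0$ such that, if $0<s<\mathfrak t'$ and $\by_\Omega,\bE_\Omega\in\bH^s(\Omega)$, then $d_H(\widehat{\mathcal V}_h,\argmin J)\lesssim h^{2s}$ in the norm of $\mathcal H$, for small $h$.
\end{theorem}
\begin{proof}
Let $\Pi^\perp$ be the orthogonal projection onto $\mathcal H_0^\perp$. The function $w$ solves
\begin{equation}\label{eq:LS}
\alpha w(x)+\Pi^\perp\nabla G(x+w(x))=0.
\end{equation}
By the implicit function theorem, $w$ and $\tilde\jmath$ are real analytic, and so are $w_h$ and $\tilde\jmath_h$. Since $\tilde\jmath(x)\ge\frac\alpha2\|x\|_{\mathcal H}^2$ and $\tilde\jmath(0)\le C_0$,
\[
\argmin J=\{x+w(x):x\in\argmin_B\tilde\jmath\}\ne\emptyset.
\]
Comparison with $0\in\mathcal H_0^\perp$ bounds $w$ and $w_h$ uniformly. Thus one ball $\mathcal B\subset\mathcal H$ contains $x+w(x)$ and $x+w_h(x)$ for all $x\in B$ and all $h$.

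On a small complex $\mathcal H$-neighborhood of $\mathcal B$, the coefficients are bounded in $P\mathrm W^{1,\infty}(\Omega)$, because $\mathcal H\subset\mathrm W^{1,\infty}(\Omega)$. Lemma~\ref{lem:reg} therefore holds there with some exponent $\mathfrak t'$, and Proposition~\ref{prop:cost} gives $|G-G_h|\lesssim h^{2s}$ there. By Cauchy's estimates, each derivative of $G-G_h$ is $O(h^{2s})$ on $\mathcal B$.

Strong convexity yields $\|w-w_h\|_{C(B;\mathcal H)}\lesssim h^{2s}$. Differentiating \eqref{eq:LS} expresses each derivative of $w$ through lower derivatives of $w$, derivatives of $G$, and the inverse of $\alpha I+\Pi^\perp\nabla^2G$ on $\mathcal H_0^\perp$. This inverse has norm at most $2/\alpha$. The same holds for $w_h$ and $G_h$. Induction on $r$ gives
\[
\|w-w_h\|_{C^r(B;\mathcal H)}+\|\tilde\jmath-\tilde\jmath_h\|_{C^r(B)}\le C_rh^{2s}\qquad\forall r.
\]
Theorem~\ref{thm:recovery} and the Lipschitz continuity of $w$ finish the proof.
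\end{proof}

\section{An example with smooth solutions}\label{sec:example}
We finally show that the discrete minimizers do not satisfy our estimates.

\begin{theorem}[loss of order without post-processing]\label{thm:example}
Let $\Omega=(0,1)^3$, $\ell=1$, $\mu=1$, and $\alpha\ge0$. Let $\varepsilon_\sigma$ be constant, and fix a quasi-uniform family of meshes. For every integer $m\ge1$ there are smooth $\bbf,\by_\Omega,\bE_\Omega$ and bounds $a<1<b$ with the following properties. We have $\Z=\{1\}$ and, for small $h$, every local minimizer $u_h^*$ of $j_h$ in $[a,b]$ satisfies
\[
|u_h^*-1|\simeq h^{2/(2m-1)},\qquad\E_{ocp}(u_h^*)\lesssim h.
\]
On the other hand, $d_H(\widehat\Z_h,\Z)\lesssim h^2$ for $\delta_h=1/|\log h|$.
\end{theorem}
\begin{proof}
\underline{Step 1.} (the data) Put $\kappa:=\omega^2\varepsilon_\sigma$. Let $\bphi_0:=\nabla\psi$, where the real function $\psi\in C_c^\infty(\Omega)$, with $\|\nabla\psi\|_\Omega=1$, is chosen in Step 3. For $1\le n\le2m$, let $\bphi_n:=(0,0,2\sin(n\pi x_1)\sin(\pi x_2))$. These fields are $\bL^2$-orthonormal eigenfunctions of $\cu\cu$ in $\V$, with eigenvalues $\lambda_0=0$ and $\lambda_n=\pi^2(n^2+1)$. Set
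\[
\bbf:=\sum_{n=0}^{2m}\bphi_n,\qquad\by_\Omega:=\sum_{n=1}^{2m}t_n\bphi_n,\qquad\bE_\Omega:=\mathbf 0.
\]
Then $\by(u)=\sum_nr_n(u)\bphi_n$ with $r_n(u):=(\lambda_n-\kappa u)^{-1}$, and $\bp(u)$ also lies in the span of the $\bphi_n$. Corollary~\ref{cor:rates} gives the bound for $\widehat\Z_h$. For real $u$, up to a constant,
\[
j(u)=\frac12\sum_{n=0}^{2m}(1+\lambda_n)|r_n(u)|^2+\frac\alpha2u^2-\mathfrak{Re}\sum_{n=1}^{2m}\overline{t_n}\,r_n(u).
\]
We have $r_n^{(k)}=k!\,\kappa^kr_n^{k+1}$, and the numbers $r_n(1)$ are distinct and nonzero. So $(r_n^{(k)}(1))_{k,n=1}^{2m}$ is an invertible scaled Vandermonde matrix. Choose $t_n\in\CC$ such that $j^{(k)}(1)=0$ for $1\le k<2m$ and $j^{(2m)}(1)=1$. Choose $0<a<1<b$ so close to $1$ that
\begin{equation}\label{eq:flat}
j'(u)/(u-1)^{2m-1}\simeq1\qquad\text{on }[a,b]\setminus\{1\}.
\end{equation}
Then $\Z=\{1\}$. None of these choices depends on $\psi$.

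\underline{Step 2.} (expansion of $j_h-j$) In this step $u\in\mathcal D$, and all constants are independent of $\psi$. Let $\psi_h$ be the piecewise linear Ritz projection of $\psi$ in $\mathrm H^1_0(\Omega)$, and put $d_h:=\|\nabla(\psi-\psi_h)\|_\Omega\le1$. A superscript $1$ refers to the problem with source $\bbf-\nabla\psi$ and the same targets. Since $\nabla\psi_h\in\V_h$,
\[
\by_h=r_0\nabla\psi_h+\by_h^1+\bz_h,
\]
where $\bz_h$ is the discrete state with source $\nabla(\psi-\psi_h)$. Testing with discrete gradients shows that $\by_h^1$ and $\bz_h$ are orthogonal to all of them. So is $\by_\Omega$, which is solenoidal.

As $\Omega$ is convex, a field $\bz_h\in\V_h$ with this orthogonality lies within $Ch\|\cu\bz_h\|_\Omega$ of a solenoidal field in $\bL^2$ \cite[Lemma 7.6]{Monk}. By \eqref{eq:coercive},
\[
\|\bz_h\|_\V^2\lesssim\Big|\int_\Omega\nabla(\psi-\psi_h)\cdot\overline{\bz_h}\Big|\lesssim hd_h\|\bz_h\|_\V.
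\]
Together with $\|\nabla\psi_h\|_\Omega^2=1-d_h^2$, this gives
\[
j=j^1+\frac1{2|\kappa|^2u^2},\qquad j_h=j_h^1+\frac{1-d_h^2}{2|\kappa|^2u^2}+O(hd_h).
\]
Proposition~\ref{prop:cost} and \eqref{eq:approx} yield $j^1-j_h^1=O(h^2)$. By Cauchy's estimates,
\begin{equation}\label{eq:expansion}
j_h'(u)-j'(u)=\frac{d_h^2}{|\kappa|^2u^3}+O(h^2+hd_h)\qquad\text{on }[a,b].
\end{equation}

\underline{Step 3.} (the discrete minimizers) The field $\nabla\psi_h$ is piecewise constant. Taylor expansion on each element and quasi-uniformity give $d_h\ge ch|\psi|_{\mathrm H^2}-C_\psi h^2$, with $c>0$ independent of $\psi$. Also $d_h\lesssim h|\psi|_{\mathrm H^2}$. Fix $\psi$ with $|\psi|_{\mathrm H^2}$ so large that the first term in \eqref{eq:expansion} dominates. Then $j_h'-j'\simeq h^2$ on $[a,b]$ for small $h$.

By \eqref{eq:flat}, $j_h'(a)<0<j_h'(b)$ for small $h$. So every local minimizer is interior and satisfies $j_h'(u_h^*)=0$. Hence $(1-u_h^*)^{2m-1}\simeq h^2$.

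\underline{Step 4.} (the estimator) On each element, a field of $\V_h$ has zero divergence, constant curl, and a gradient bounded by its curl. The element residuals thus contribute $O(h)$ to $\E_{ocp}$. The jumps are combinations of those of $\mathcal C(\by_h-\by)$ and $\mathcal C(\bp_h-\bp)$ at the same control. By the scaled trace inequality, \eqref{eq:cea}, and \eqref{eq:approx}, they also contribute $O(h)$.
\end{proof}

For $m=1$ the second-order condition holds, and the discrete minimizers have the exact order $h^2$. The post-processing retains this order for every $m$. For $m\ge2$ the ratio $|u_h^*-1|/\E_{ocp}(u_h^*)$ is unbounded, so the reliability estimate of \cite{FLV} does not extend to degenerate minimizers.

\end{document}
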